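# Active secure state estimation for Lur'e systems with corners: the best local rate without an honest majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state estimation for continuous-time Lur'e systems when an omniscient attacker controls $M$ of the $N$ sensors and $N/2\le M<N$. We start from the system class of Chong, Sandberg and Hespanha [1], whose algorithm needs $N>2M$, and let the estimator choose the inputs that enter the nonlinearities. We ask for exponential convergence, with an error bound that is linear in known and sufficiently small bounds on the initial error and the noise. Suppose that every $N-M$ sensors satisfy an observability condition, and that each non-affine nonlinearity has a convex and a concave corner, as saturations and dead zones do. Then the supremum of the achievable rates is the pointwise stabilization rate of a switched linear system built from the slopes, if that rate is positive. Otherwise convergence cannot be guaranteed. In particular, the supremum is the same for $M=N-1$ as for $M=\lceil N/2\rceil$. For nonlinearities with uniformly continuous derivatives, and sensors that each satisfy the observability condition, it is instead the rate at which $\lfloor N/(N-M)\rfloor-1$ vectors can be stabilized simultaneously. We exhibit an unstable oscillator with one corner that tolerates $N-1$ attacks globally. Once its corner is rounded, it admits such a bound only if $M<2N/3$.

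## I. Introduction

Measurements sent over a network can be falsified, so it matters how many false sensors an estimator can withstand. For unstable linear systems, fewer than half of the sensors may be attacked [2], [3]. Estimators for nonlinear systems were developed for uniformly observable plants in [4], for discrete-time plants in [5] and for continuous-time plants in [1]. The algorithm of [1] requires $N>2M$ and an observer for every set of $N-2M$ sensors. Later work reduces the search over sensor subsets [6] and treats sampled measurements [7], again with an honest majority.

The closest work without an honest majority is [8]. For linear systems, it encloses the state in a union of sets even when all but one sensor are attacked, although these sets need not approach each other. The safety filter of [9] selects one input for all the states that the data leave plausible. Watermarking [10] also uses the input, but depends on a signal hidden from the attacker.

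We build on two features of the case study in [1]. The known input enters *inside* the nonlinearities, and in the application there it contains a set-point issued by the monitoring center. Moreover, the nonlinearities in that application have corners. An estimator that chooses this input need not discover which sensors lie, because it can drive all the candidate states together.

For two candidates, this amounts to stabilizing one vector of a switched linear system, a problem studied in [11], [12]. With $M=N-1$, however, the attacker can present $N$ candidates. In a finite automaton, merging pairs is enough to merge all states [13]. That argument fails for differential equations, since merging a second pair may pull the first apart. Steering many points with one input is the subject of ensemble control [14]. Hinge nonlinearities are used for this purpose in [15], where the weights are also controls. Here all matrices are fixed and only the offsets can be chosen.

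Our main finding is that, with corners of both kinds, any finite number of nearby candidates can be merged at every rate at which two can. Section IV states the resulting optimal rate and shows that smooth nonlinearities obey a different law. Section V gives the algorithm and the merging theorem. Section VI treats a class with a single corner, including a global result, and Section VII applies it to an unstable oscillator. Unlike [1], we need control of the input and known bounds on the uncertainty, and our general results are local. The appendix contains the proofs.

## II. Preliminaries

- $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $s_+:=\max\{s,0\}$.
- For an index set $\mathcal J$, $H_{\mathcal J}$ and $y_{\mathcal J}$ stack the rows $H_i$ and the entries $y_i$ with $i\in\mathcal J$.
- For $\phi:\mathbb R\to\mathbb R$, we write $\phi'(p;s):=\lim_{\rho\downarrow0}(\phi(p+\rho s)-\phi(p))/\rho$.
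- A point is a *convex corner* of $\phi$ if the right derivative there exceeds the left derivative. It is a *concave corner* if the reverse holds.
- Piecewise constant and piecewise continuous signals have one-sided limits and finitely many pieces on bounded intervals.

## III. Problem statement

We consider the system

$$
\dot x=Ax+\sum_{i=1}^N b_i\phi_i(z_i)+d,\qquad z_i=H_ix+w_i,\qquad y_i=z_i+m_i+a_i. \tag{1}
$$

Here $x\in\mathbb R^n$ is the state, $w_i\in\mathbb R$ are inputs, $y_i\in\mathbb R$ are measurements, $d$ and $m_i$ are noise, and $a_i$ are attack signals. The class in [1, Section VI], with scalar outputs, is the noise-free case in which $n=N$ and the $b_i$ are the standard basis vectors.

**Assumption 1.** The following hold throughout.

(i) Each $\phi_i$ is globally Lipschitz and has left and right derivatives everywhere.

(ii) The $a_i$ are locally integrable, and at least $N-M$ of them vanish identically.

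(iii) $|x(0)-x_0|\le r$, $|d(t)|\le\eta$ and $|m_i(t)|\le\eta$, where $x_0$, $r>0$ and $\eta\ge0$ are known. □

A *scenario* is a choice of $x(0),d,m,a$ satisfying (ii) and (iii). A *strategy* acts at times $0=t_0<t_1<\cdots\to\infty$. At each of them, it uses the past measurements to choose the next such time and a bounded input $w$ until then. It also produces a causal estimate $\hat x$. Guarantees must hold in all scenarios, so nothing is hidden from the attacker.

**Definition 1.** A rate $\lambda>0$ is **achievable under $M$ attacks** if there are $C,r_0>0$ such that, whenever $r,\eta\le r_0$, some strategy guarantees

$$
|x(t)-\hat x(t)|\le C\,(re^{-\lambda t}+\eta),\qquad \forall t\ge0. \tag{2}
$$

□

## IV. The optimal rate under $M$ attacks

Let $\underline\theta_i$ and $\bar\theta_i$ be the infimum and supremum of the difference quotients of $\phi_i$, and let $\Theta:=\prod_i[\underline\theta_i,\bar\theta_i]$. The *slope system* is

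$$
\dot v=A_{\theta(t)}v,\qquad A_\theta:=A+\sum_i\theta_ib_iH_i, \tag{3}
$$

where $\theta(\cdot)$ is measurable with values in $\Theta$. Its transition matrix from time $0$ is $\Phi_\theta(t)$, and we set $L:=\max_{\theta\in\Theta}|A_\theta|$.

For $j\ge1$, let $\lambda_j$ be the supremum of the real numbers $\lambda$ such that

$$
\inf_{\theta(\cdot),\,T\ge0}\ e^{\lambda T}\max_{1\le l\le j}|\Phi_\theta(T)v_l|=0\qquad\text{for all }v_1,\dots,v_j\in\mathbb R^n. \tag{4}
$$

Set $\lambda_0:=\infty$. Thus $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_1$ is the pointwise stabilization rate of (3).

We call a set $\mathcal J$ of sensors *observing* if $\ker H_{\mathcal J}$ contains no nonzero subspace that is invariant under all the $A_\theta$. It is enough that $(A_\theta,H_{\mathcal J})$ be observable for one $\theta\in\Theta$.

**Theorem 1.** Let $M<N$ and let every set of $N-M$ sensors be observing. Suppose that each $\phi_i$ either is affine or has both a convex and a concave corner.

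(i) Every $\lambda\in(0,\lambda_1)$ is achievable under $M$ attacks.

(ii) If $M\ge N/2$, no $\lambda>\lambda_1$ is achievable. If in addition $\lambda_1\le0$, then for every $r>0$ no strategy guarantees $x-\hat x\to0$, even when $\eta=0$. □

Hence, for these systems, attacking all but one sensor lowers the best rate no further than attacking half of them. The constants $C$ and $r_0$ may depend on $M$ and $N$. For a linear system, $\lambda_1>0$ just says that the system is asymptotically stable, which recovers the familiar need for an honest majority.

The restriction to small $r$ cannot be removed in general. The system $\dot x=x-2\,\mathrm{sat}(x+w_1)$, with unit saturation, has $\lambda_1=1$. Yet two of its states that are more than $4$ apart diverge under every input.

The next result shows that the corners are needed.

**Theorem 2.** Let $M<N$, let every single sensor be observing, and let each $\phi_i$ have a uniformly continuous derivative. Put $k:=\lfloor N/(N-M)\rfloor$. Then every $\lambda\in(0,\lambda_{k-1})$ is achievable under $M$ attacks, and no $\lambda>\lambda_{k-1}$ is. □

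In the smooth case, the best rate can therefore drop as $M/N$ reaches $1/2,\,2/3,\dots,n/(n+1)$. Section VII gives a system with $\lambda_1>0>\lambda_2$.

## V. Algorithm

The algorithm selects a signal $u$, starts from $\hat x(0)=x_0$ and runs

$$
\dot{\hat x}=A\hat x+\sum_ib_i\phi_i(u_i),\qquad w_i=u_i-H_i\hat x, \tag{5}
$$

with occasional resets of $\hat x$. Between resets, the error $e:=x-\hat x$ satisfies

$$
\dot e=Ae+\sum_ib_i\big[\phi_i(u_i+H_ie)-\phi_i(u_i)\big]+d,\qquad y_i-u_i=H_ie+m_i+a_i. \tag{6}
$$

If $u=p+\rho\omega$ and $\rho$ is small, then $e/\rho$ approximately follows the *tangent system*

$$
\dot v=Av+\sum_ib_i\big[\phi_i'(p_i;H_iv+\omega_i)-\phi_i'(p_i;\omega_i)\big]. \tag{7}
$$

A *control* of (7) is a pair $(p,\omega)$, with $p$ piecewise constant and $\omega$ piecewise continuous. When $p_i$ is a corner, $\omega_i$ positions that corner among the candidates.

We say that (7) *merges $j$ points at rate $\lambda$* if, for any $j$ initial points, the infimum of $e^{\lambda T}\max_l|v_l(T)|$ over all $T\ge0$ and all common controls is zero. For $j=0$ the requirement is void.

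Suppose that every set of $\nu$ sensors is observing, where $1\le\nu\le N-M$. Let $k$ be the largest size of a family of $(N-M)$-element sensor sets in which any two share fewer than $\nu$ sensors. For $\nu=1$, this is $\lfloor N/(N-M)\rfloor$.

The algorithm uses constants $\delta,K>0$ and two objects, all constructed in the proof of Theorem 3.

- A *probing signal* $\bar p$ on $[0,T_0]$, with each $\phi_i$ differentiable at $\bar p_i(t)$. Under the control $(\bar p,0)$, system (7) is linear, with transition matrix $\Psi$. The Gramians $W_{\mathcal J}:=\int_0^{T_0}\Psi^TH_{\mathcal J}^TH_{\mathcal J}\Psi\,dt$ are invertible for all $\nu$-element sets $\mathcal J$. We put $R:=2e^{LT_0}$.
- A finite *library* of controls. For any $k-1$ initial points of norm at most $2R+2$, one of these controls, of duration $T$, gives

$$
|v_l(T)|<\tfrac12e^{-\lambda(T_0+T)}\qquad\text{for all }l. \tag{8}
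$$

The algorithm repeats the following cycle. Here $t_*$ is the starting time of the cycle and $\rho:=K(re^{-\lambda t_*}+\eta)$.

1. **Probe.** Apply $u=\bar p$. For each $\nu$-element set $\mathcal J$, compute
$$
\xi_{\mathcal J}:=\frac1\rho\,\Psi(T_0)W_{\mathcal J}^{-1}\int_0^{T_0}\Psi(t)^TH_{\mathcal J}^T\,(y_{\mathcal J}-u_{\mathcal J})(t_*+t)\,dt.
$$
2. **List.** Call an $(N-M)$-element set $\mathcal S$ *consistent* if $|\xi_{\mathcal J}|\le R+1$ and $|\xi_{\mathcal J}-\xi_{\mathcal J'}|\le2\delta$ for all $\nu$-element sets $\mathcal J,\mathcal J'\subseteq\mathcal S$. Choose a maximal family $\mathcal S_1,\dots,\mathcal S_q$ of consistent sets in which any two share fewer than $\nu$ sensors. Let $\xi_l$ be any $\xi_{\mathcal J}$ with $\mathcal J\subseteq\mathcal S_l$.
3. **Merge.** Add $\rho\xi_1$ to $\hat x$. Take the library control $(p,\omega)$ for the points $\xi_2-\xi_1,\dots,\xi_q-\xi_1$, padded with zeros, and apply $u=p+\rho\omega$.

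Step 2 adapts the consistency measure of [1], [3]. Like [8], it keeps several candidates.

**Theorem 3.** Let every set of $\nu\le N-M$ sensors be observing, and let (7) merge $k-1$ points at a rate $\lambda>0$. Then the parameters can be chosen so that the algorithm achieves $\lambda$ under $M$ attacks. The signal $z$ stays bounded, so $x$ and $w$ stay bounded if $A$ is Hurwitz. □

The main work lies in verifying the merging hypothesis.

**Theorem 4.** (i) System (7) merges $j$ points at every rate $\lambda<\lambda_j$.

(ii) If each $\phi_i$ either is affine or has both a convex and a concave corner, then (7) merges any finite number of points at every rate $\lambda<\lambda_1$. □

The idea of (ii) is that linear switching brings the points close to a line, and the corners then put them exactly on a line. This takes a fixed time. Afterwards the points behave like a single vector, and the fixed delay does not affect the rate.

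## VI. Case study: Systems with a single corner

One corner suffices when the linear part oscillates. This covers positively homogeneous nonlinearities, for which the guarantee becomes global.

**Proposition 1.** Let $M<N$ and let every set of $N-M$ sensors be observing. Suppose that $\phi_1$ has a corner and that the other $\phi_i$ are affine. Suppose also that, for some $\theta\in\Theta$, $A_\theta$ has no real eigenvalue, $(A_\theta,b_1)$ is controllable and $(A_\theta,H_1)$ is observable. Then both conclusions of Theorem 1 hold.

If moreover $\phi_1(s)=\max\{\underline\theta_1s,\bar\theta_1s\}$, then one can take $r_0=\infty$, and $|z(t)|$ also satisfies a bound of the form (2). □

## VII. Application: Secure monitoring of a self-excited oscillator

The distribution network in [1] has a Hurwitz $A$ and admits the slope $\theta=0$, so all of its rates $\lambda_j$ are positive. A more demanding example is an oscillator destabilized by its own feedback loop:

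$$
\ddot q+0.01\dot q+0.5q=\phi(z_1),\qquad z_i=0.04\dot q-q+w_i,\quad i=1,\dots,N. \tag{9}
$$

The state is $x=(q,\dot q)$, and noise and attacks enter as in (1). The slope interval of $\phi$ is $[1/2,7/2]$. Every $A_\theta$ has both eigenvalues in the open right half-plane.

**Proposition 2.** The following hold for (9).

(i) If $\phi(s)=\max\{s/2,7s/2\}$, then the rate $0.14$ is achievable under $N-1$ attacks, with $r_0=\infty$. When $\eta=0$, the strategy also drives $x$ and $w$ to zero.

(ii) If $\phi$ has a uniformly continuous derivative, then some positive rate is achievable if and only if $M<2N/3$.

(iii) In both cases, no rate is achievable if $M=N$. Nor is any rate achievable with an input fixed in advance if $M\ge N/2$. □

Thus an arbitrarily slight rounding of the corner lowers the number of attacks under which (2) can be guaranteed from $N-1$ to $\lceil2N/3\rceil-1$.

## VIII. Conclusions and future work

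We determined the best local rate of secure estimation without an honest majority for two classes of Lur'e systems, assuming observability and control of the inputs. With corners of both kinds, the rate is the same throughout $N/2\le M<N$. With smooth nonlinearities, it is governed by the number of candidates that the attacker can present.

The library and the constants come from compactness, and we have not bounded their size or the switching speed that they require. We also leave open whether the limiting rate is attained, and whether one corner suffices without the spectral condition of Proposition 1.

## Appendix

### A. Proof of Theorem 1

Part (i) follows from Theorem 3 with $\nu=N-M$ and Theorem 4(ii), which are proved independently below.

For part (ii), we use the standard indistinguishability construction, as in [2], [3]. Suppose $q(N-M)\le N$, and partition the sensors into $q$ groups of size at least $N-M$. Run $q$ noise-free solutions $x^0,\dots,x^{q-1}$, starting within $r$ of $x_0$, under a common input. Let each sensor $i$ in group $l$ report $H_ix^l+w_i$. The strategy then determines $w$ interval by interval.

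Each $x^l$ is the true state in a scenario with these measurements. All of these scenarios have the same $\hat x$, so (2) implies

$$
|x^l(t)-x^0(t)|\le2Cre^{-\lambda t}. \tag{10}
$$

If $M\ge N/2$, we can take $q=2$, $x^0(0)=x_0$ and $x^1(0)=x_0+rv$ for any unit vector $v$. The difference $x^1-x^0$ solves (3), with difference quotients as slopes. By (10), condition (4) holds for $j=1$ at every rate below $\lambda$. Hence $\lambda\le\lambda_1$.

If a strategy merely guarantees convergence, the same construction gives (4) for $j=1$ and $\lambda=0$. By compactness of the unit sphere, there is $\bar T>0$ such that every vector can have its norm halved within time $\bar T$. Iterating gives $\lambda_1\ge(\ln2)/\bar T>0$.

The proof of part (ii) has used only Assumption 1. ∎

### B. Proof of Theorem 2

Achievability follows from Theorem 3 with $\nu=1$ and Theorem 4(i).

Conversely, let $\lambda$ be achievable and $k\ge2$. Fix $T>0$ and vectors $v_1,\dots,v_{k-1}$ of norm at most $1$. Use the construction above with $q=k$, $x^0(0)=x_0$ and $x^l(0)=x_0+rv_l$. Put $\theta_i(t):=\phi_i'(H_ix^0(t)+w_i(t))$.

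On $[0,T]$ we have $|x^l-x^0|\le re^{LT}$. Uniform continuity of the derivatives and Gronwall's inequality give

$$
x^l(T)-x^0(T)=r\,\Phi_\theta(T)v_l+o(r)\qquad\text{as }r\to0,
$$

uniformly over all inputs. For small $r$, (10) therefore gives $|\Phi_\theta(T)v_l|\le3Ce^{-\lambda T}$ for all $l$. Since $T$ is arbitrary, (4) holds for $j=k-1$ at every rate below $\lambda$. ∎

### C. Proof of Theorem 3

*Approximation.* Fix a control $(p,\omega)$ on $[0,T]$ and apply $u=p+\rho\omega$ in (6). The noise-free vector field for $e/\rho$ is $L$-Lipschitz. Since $p$ takes finitely many values and $\omega$ is bounded, this field converges to that of (7) as $\rho\to0$, uniformly on bounded sets. Gronwall's inequality gives, on $[0,T]$,

$$
|e(t)/\rho-v(t)|\le e^{LT}\big(|e(0)/\rho-v(0)|+T\eta/\rho+o(1)\big). \tag{11}
$$

The term $o(1)$ is uniform for $v(0)$ in a bounded set.

*The probing signal.* Let $\Theta'$ be the set of slope vectors attained at points of differentiability. A Lipschitz function is the integral of its derivative, so the closed convex hull of $\Theta'$ is $\Theta$.

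Suppose that the signal built so far has final transition matrix $\Psi$, and that $0\ne v\in\ker W_{\mathcal J}$. Consider the span of all $g\Psi v$, where $g$ ranges over the transition matrices of piecewise constant signals with values in $\Theta'$. It is nonzero and invariant under $e^{tA_\theta}$ for $t\ge0$ and $\theta\in\Theta'$. Hence it is invariant under all the $A_\theta$.

As $\mathcal J$ is observing, some continuation of positive length gives $H_{\mathcal J}g\Psi v\ne0$. This lowers $\dim\ker W_{\mathcal J}$ and enlarges no other kernel. Finitely many continuations produce $\bar p$.

*The library.* By hypothesis, each tuple of initial points has a control satisfying (8). The same control works for nearby tuples, so compactness gives a finite library. Let $\bar T$ be its longest duration, and set

$$
\delta:=\tfrac1{12}e^{-L\bar T-\lambda(T_0+\bar T)}.
$$

We have $\eta/\rho\le1/K$ and $\rho\le2Kr_0$. Below, we first take $K\ge\max\{1,T_0\}$ large and then take $r_0$ small.

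*One cycle.* Assume $|e(t_*)|\le\rho$, which holds for the first cycle. Then $|e|\le R\rho$ during the probe. By (11), $e(t_*+t)/\rho$ differs from $\Psi(t)e(t_*)/\rho$ by $O(1/K)+o(1)$. Hence, for suitable $K$ and $r_0$, every attack-free $\mathcal J$ satisfies

$$
|\xi_{\mathcal J}-e(t_*+T_0)/\rho|\le\delta.
$$

An attack-free set of $N-M$ sensors is therefore consistent, so $1\le q\le k$. By maximality, this set shares at least $\nu$ sensors with some $\mathcal S_l$. It follows that $|\xi_l-e(t_*+T_0)/\rho|\le3\delta$.

After the reset, $e/\rho$ lies within $3\delta$ of $\xi_l-\xi_1$. The solution of (7) from this point satisfies (8); for $l=1$, it is the zero solution. We may assume $\bar T/K+o(1)\le3\delta$ for every library control. At the end of the cycle, (8) and (11) give

$$
|e|/\rho\le\tfrac12e^{-\lambda(T_0+T)}+6\delta e^{L\bar T}\le e^{-\lambda(T_0+T)}.
$$

Thus $|e|$ is at most the value of $\rho$ in the next cycle, which closes the induction.

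Each cycle lasts between $T_0$ and $T_0+\bar T$, and $|e|/\rho$ is bounded within it by a fixed constant. This proves (2). Finally, $z_i=H_ie+u_i$ is bounded. If $A$ is Hurwitz, (1) then shows that $x$ and $w$ are bounded. ∎

### D. Proof of Theorem 4

*Relaxed controls.* Let $\mathcal F_i$ be the convex hull of the functions $s\mapsto\phi_i'(p;s+\omega)-\phi_i'(p;\omega)$, with $p,\omega\in\mathbb R$. These functions vanish at $0$ and share a Lipschitz constant. Consider

$$
\dot v=Av+\sum_ib_iF_{i,t}(H_iv),\qquad F_{i,t}\in\mathcal F_i, \tag{12}
$$

where $F_{i,t}$ is piecewise continuous in $t$, locally uniformly in its argument.

On a bounded time interval, finitely many solutions of (12) can be approximated uniformly by solutions of (7) with a common control. To do so, freeze the $F_{i,t}$ on short intervals. The resulting field is a convex combination of finitely many fields of (7), and we switch rapidly among these with the corresponding time fractions. It therefore suffices to merge points with (12). Both (7) and (12) are invariant under multiplying all solutions by a positive constant and rescaling the control.

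The set $\mathcal F_i$ contains $s\mapsto\theta_is$ for every $\theta_i$ in the relative interior of $[\underline\theta_i,\bar\theta_i]$. Any measurable $\theta(\cdot)$ is an $L^1$ limit of piecewise constant signals with such values. This proves (i).

*Reductions for (ii).* If $v$ solves (7), then $e^{\lambda t}v$ solves (7) with $A+\lambda I$ and $e^{\lambda t}\omega$ in place of $A$ and $\omega$, and conversely. So it suffices to prove the following claim.

> If (4) holds for $j=1$ and $\lambda=0$, then every finite set can be steered into every neighborhood of the origin.

Absorb the affine channels into $A$, and discard those with $b_iH_i=0$. If no channel remains, the hypothesis forces $A$ to be Hurwitz and the claim follows. Otherwise $\Theta$ has a nonempty interior $\Theta^\circ$.

Put $h_c(s):=(s-c)_+-(-c)_+$. A corner with left slope $\alpha$ and right slope $\beta$ contributes $\alpha s+(\beta-\alpha)h_c(s)$ to $\mathcal F_i$, for every $c\in\mathbb R$. Give this function a small weight $\tau$ and mix it with the linear function of slope $(\theta_i-\tau\alpha)/(1-\tau)$. The result is $\theta_is+\tau(\beta-\alpha)h_c(s)$. Since both signs of $\beta-\alpha$ occur, convexity gives, for $\theta\in\Theta^\circ$,

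$$
s\mapsto(\theta_i+\epsilon)s+\sum_l\epsilon_lh_{c_l}(s)\quad\text{belongs to }\mathcal F_i \tag{13}
$$

whenever $|\epsilon|+\sum_l|\epsilon_l|$ is small enough, independently of the $c_l$.

Steps 1 to 4 treat the *irreducible* case, in which the $A_\theta$ have no common invariant subspace other than $0$ and $\mathbb R^n$. Fix one channel and write $b,H$ for its vectors.

*Step 1: Generic switching.* Let $G$ be the group of finite products of matrices $e^{tA_\theta}$, with $\theta\in\Theta^\circ$ and $t\in\mathbb R$. Let $\Gamma\subseteq G$ be the semigroup of products with positive times. We use the following fact.

> (G) If finitely many real-analytic functions on $GL_n(\mathbb R)$ are each nonzero somewhere on $G$, then they are simultaneously nonzero at some $g\in\Gamma$.

To see this, concatenate the products at which the functions are nonzero, and regard all the times as variables. Each function becomes a nonzero analytic function of these variables. Their product cannot vanish on the whole positive orthant, which proves (G).

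By irreducibility, (G) applies to $g\mapsto\chi^Tgv$ and to $g\mapsto\chi^Tg^{-1}v$ for any nonzero $\chi,v$.

*Step 2: Approximate alignment.* We show that the closed semigroup $\Sigma:=\overline{\mathbb R\Gamma}$ contains a matrix of rank one. The argument is that of the Gol'dsheid–Margulis proximality theorem [16].

Let $\pi\in\Sigma$ have the least nonzero rank, and let $E$ be its range. Let $\mathcal X$ be the closure of the set of restrictions to $E$ of those elements of $\Sigma$ whose range lies in $E$. It is a semigroup, closed under scalar multiplication. If $X\in\mathcal X$, then $X\pi\in\Sigma$, so $X$ is zero or invertible.

The elements of $\mathcal X$ with $|\det X|=1$ form a bounded set, since otherwise normalizing them would give a nonzero singular limit. A nonempty compact semigroup of invertible matrices is a group, and so preserves an inner product. Hence, for some inner product on $E$, the maps $X(g):=\pi g|_E$ satisfy

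$$
X(g)^*X(g)=\frac{\operatorname{tr}\big(X(g)^*X(g)\big)}{\dim E}\,I \tag{14}
$$

for all $g\in\Gamma$. By (G), this homogeneous polynomial identity holds on $G$, and therefore on $\overline{\mathbb RG}$.

Two of the $A_\theta$ differ by a nonzero multiple of $bH$. By the Lie product formula, $\overline G$ contains

$$
e^{s\,bH}=I+\Big(\int_0^se^{tHb}\,dt\Big)bH\qquad\text{for all }s\in\mathbb R.
$$

The integral is unbounded in $s$, so $g_1bHg_2\in\overline{\mathbb RG}$ for all $g_1,g_2\in G$. By irreducibility, we can choose $\pi g_1b\ne0$ and $Hg_2|_E\ne0$. Then $X(g_1bHg_2)$ has rank one, and (14) forces $\dim E=1$.

Consequently $\alpha_sg_s\to\zeta\chi^T\neq0$ for some sequences $\alpha_s>0$ and $g_s\in\Gamma$. Let $v_0=0,v_1,\dots,v_j$ be the distinct points to be merged, with the origin included. By (G), there is $g\in\Gamma$ for which the numbers $\sigma_l:=\chi^Tgv_l$ are distinct. Then $\alpha_sg_sgv_l\to\sigma_l\zeta$. By scale invariance, we may now assume that each $v_l$ is as close as we wish to $\sigma_l\zeta$.

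*Step 3: Exact alignment.* We construct a piecewise constant signal $\theta(\cdot)$ in $\Theta^\circ$, with transition matrix $\Phi$, and times $0<t_1<\dots<t_n=T$, such that

- $H\Phi(t_s)\zeta\ne0$ for every $s$, and
- the vectors $\Phi(t_s)^{-1}b$ form a basis.

Suppose that fewer than $n$ times have been chosen, and let $\bar\Phi$ be the current transition matrix. Take $\chi'\ne0$ orthogonal to the vectors obtained so far. Applying (G) to $g\mapsto Hg\bar\Phi\zeta$ and $g\mapsto\chi'^T\bar\Phi^{-1}g^{-1}b$ gives the next segment.

Choose $0<\gamma<\min_s|H\Phi(t_s)\zeta|$ and define

$$
\kappa(t):=\big(|H\Phi(t)\zeta|-\gamma\big)_+,\qquad W:=\int_0^T\kappa\,\Phi^{-1}bb^T\Phi^{-T}dt.
$$

The matrix $W$ is positive definite, because $\kappa>0$ near each $t_s$. Set

$$
\mu_l(t):=\kappa(t)\,b^T\Phi(t)^{-T}W^{-1}(\sigma_l\zeta-v_l). \tag{15}
$$

The solution $v_l(t)$ of $\dot v=A_{\theta(t)}v+b\mu_l(t)$ starting at $v_l$ ends at $\sigma_l\Phi(T)\zeta$. Also, $\mu_0$ and $v_0(t)$ vanish identically.

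It remains to produce all the $\mu_l$ with one relaxed control. As the initial points tend to the $\sigma_l\zeta$, we have, uniformly in $t$,

$$
\mu_l(t)\to0,\qquad c_l(t):=Hv_l(t)\to\sigma_lH\Phi(t)\zeta.
$$

On the support of $\kappa$, the nodes $c_l(t)$ are therefore uniformly separated. There, let $\psi_t$ be the piecewise linear interpolant of the points $(c_l(t),\mu_l(t))$, continued linearly beyond the extreme nodes. Elsewhere, let $\psi_t=0$.

Since $\psi_t(0)=0$, we can write $\psi_t(s)=\epsilon(t)s+\sum_l\epsilon_l(t)h_{c_l(t)}(s)$. The coefficients are continuous in $t$ and uniformly small. By (13), we may add $\psi_t$ to the linear function in the chosen channel. The $v_l(t)$ then solve (12) with a common control.

*Step 4: Contraction.* All the points are now multiples of $\Phi(T)\zeta$. By hypothesis, a slope signal makes this vector arbitrarily small. By linearity, it does the same to all the points. This proves the claim in the irreducible case.

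*Step 5: The reducible case.* We use induction on $n$. Let $V$ be a proper nonzero subspace invariant under all the $A_\theta$. It is invariant under $A$ and under each $b_iH_i$. Hence every channel satisfies $b_i\in V$ or $H_iV=0$.

Let $P$ be the orthogonal projection onto $V^\perp$, and write $v''=Pv$ and $v'=v-v''$. Writing $F_i(H_iv)$ for the bracket in (7), we obtain

$$
\dot v''=PAv''+\sum_{b_i\notin V}Pb_iF_i(H_iv''),\qquad
\dot v'=Av'+\sum_{b_i\in V}b_iF_i(H_iv')+\Delta.
$$

Here $|\Delta|\le c|v''|$, with $c$ independent of the control. With $\Delta$ omitted, these are tangent systems of lower dimension that use disjoint sets of channels. Their slope systems are a quotient and a restriction of (3), so both satisfy the hypothesis of the claim.

By induction, compactness and scale invariance, there is $\bar T$ with the following property. In either subsystem, the largest norm in any $j$-tuple can be halved by a control of duration in $[1,\bar T]$.

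Repeating such controls for $v''$ gives $v_l''(t)\to0$ for all $l$. Simultaneously, use the other channels to apply such controls to $v'$, each time for the tuple actually reached. By Gronwall's inequality, the largest norm $D_s$ after $s$ repetitions satisfies $D_{s+1}\le D_s/2+o(1)$. Hence $D_s\to0$, which proves the claim. ∎

### E. Proof of Proposition 1

Theorem 1(ii) holds without any assumption on corners. By Theorem 3, it remains to prove the claim of Appendix D. The hypotheses are preserved when $A$ is replaced by $A+\lambda I$. They are also open in $\theta$, so we take $\theta_1$ in the interior of its interval.

Write $b=b_1$ and $H=H_1$. A common invariant subspace either contains $b$ or lies in $\ker H$. Controllability and observability thus give irreducibility. After replacing $(b,\phi_1)$ by $(-b,-\phi_1)$ if necessary, the corner is convex. Then (13) holds provided that all $\epsilon_l\ge0$, and only Step 3 needs to change.

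Take $\Phi(t)=e^{tA_\theta}$. For $\chi\ne0$, the function $\chi^T\Phi(t)^{-1}b$ is not identically zero, by controllability. As $t\to\infty$, it has the form $t^se^{\alpha t}(Q(t)+o(1))$, where $Q$ is a nonzero sum of sinusoids with nonzero frequencies. Since $Q$ is bounded and has mean zero and positive mean square, the function takes both signs for $t>0$.

By observability, the zeros of $H\Phi(t)\zeta$ are isolated. Consider the continuous functions $\kappa\ge0$ with compact support in $\{t>0:H\Phi(t)\zeta\ne0\}$. Their integrals $\int\kappa\Phi^{-1}b\,dt$ form a convex cone that lies in no half-space, so this cone is $\mathbb R^n$.

Adding two such functions, we find $\kappa\not\equiv0$ with $\int\kappa\Phi^{-1}b\,dt=0$. Take $T$ beyond its support. The corresponding $W$ is positive definite by controllability.

Now add $\tau\kappa(t)\sigma_l^2$ to the function $\mu_l$ in (15), where $\tau>0$. This leaves the endpoints unchanged. If $|v_l-\sigma_l\zeta|\le\tau^2$, then on the support of $\kappa$,

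$$
\mu_l(t)=\tau\kappa(t)\big(\sigma_l^2+O(\tau)\big),\qquad c_l(t)=\sigma_lH\Phi(t)\zeta+O(\tau).
$$

The points $(\sigma_lH\Phi(t)\zeta,\sigma_l^2)$ lie on a strictly convex parabola, and the support of $\kappa$ is compact. For small $\tau$, the interpolant $\psi_t$ is therefore convex, with coefficients of order $\tau$. So (13) applies and Step 3 is complete.

For the global statement, note that $\phi_1'(0;s)=\phi_1(s)$. In the probing and library controls, replace each value $p_1\ne0$ by $p_1=0$, together with a large constant $\omega_1$ of the same sign as the replaced value. This does not change the solutions of (7) from the bounded sets of initial points used in Appendix C. Set $p_i=\omega_i=0$ in the affine channels.

Then $u=\rho\omega$ throughout. By homogeneity, the term $o(1)$ in (11) vanishes for every $\rho$, so no restriction on $r$ or $\eta$ is needed. Moreover, $z_i=H_ie+\rho\omega_i=O(\rho)$. ∎

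### F. Proof of Proposition 2

The slope system of (9) is

$$
\ddot v-\tau\dot v+\Omega^2v=0,\qquad\tau=0.04\theta_1-0.01\in[0.01,0.13],\qquad\Omega^2=\theta_1+0.5\in[1,4].
$$

No $A_\theta$ has a real eigenvalue, so none has an invariant line. Hence $(A_\theta,b_1)$ is controllable and every $(A_\theta,H_i)$ is observable.

For constant $\theta_1$, use polar coordinates for $(\Omega v,\dot v)$. The logarithm of the radius grows at rate at most $\tau$, and the angular speed is at least $\Omega-\tau/2$.

From any nonzero state, first wait until $v=0$. Then use $\Omega=2$ until $\dot v=0$, and $\Omega=1$ until $v=0$ again. This half-turn takes a time

$$
t\le\frac\pi2\Big(\frac1{0.935}+\frac1{1.935}\Big)<2.5
$$

and multiplies $|\dot v|$ by at most $\frac12e^{0.13t}$. Since $(0.13+0.14)\cdot2.5<\ln2$, repeating it shows that $\lambda_1>0.14$.

Part (i) now follows from Proposition 1. When $\eta=0$, we have $z\to0$. As $A$ is Hurwitz, $x\to0$ and $w\to0$.

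For (iii), fix any input. The vector field is Lipschitz and has divergence at least $0.01$ almost everywhere. The image of the initial disc therefore has area at least $\pi r^2e^{0.01t}$, and its diameter tends to infinity. If $M\ge N/2$ and the input is fixed in advance, this contradicts (10). If $M=N$, the attacker can send $y=0$. This fixes both $w$ and $\hat x$, and contradicts (2).

For (ii), we have $\det\Phi_\theta(T)\ge e^{0.01T}$. One column of $\Phi_\theta(T)$ thus has norm at least $e^{0.005T}$, so $\lambda_2<0$. For $M<N$, Theorem 2 shows that a positive rate is achievable exactly when $\lfloor N/(N-M)\rfloor\le2$, that is, when $M<2N/3$. The case $M=N$ is covered by (iii). ∎

## References

[1] M. S. Chong, H. Sandberg and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," *IEEE Conference on Decision and Control*, 2020. arXiv:2008.12697.

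[2] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[3] M. S. Chong, M. Wakaiki and J. P. Hespanha, "Observability of linear systems under adversarial attacks," *American Control Conference*, 2015.

[4] J. Kim, C. Lee, H. Shim, Y. Eun and J. H. Seo, "Detection of sensor attack and resilient state estimation for uniformly observable nonlinear systems having redundant sensors," arXiv:1805.07944.

[5] T. Yang, C. Murguia, M. Kuijper and D. Nešić, "A multi-observer based estimation framework for nonlinear systems under sensor attacks," arXiv:1904.04236.

[6] J. Kim, J. G. Lee, H. Sandberg and K. H. Johansson, "Complexity reduction for resilient state estimation of uniformly observable nonlinear systems," arXiv:2304.08983.

[7] J. Gootzen and M. S. Chong, "Secure estimator design for Lur'e-type systems with nonuniformly and synchronously sampled measurements under attacks," arXiv:2604.23217.

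[8] M. U. B. Niazi, M. S. Chong, A. Alanwar and K. H. Johansson, "Secure set-based state estimation for safety-critical applications under adversarial attacks on sensors," arXiv:2309.05075.

[9] X. Tan, P. Ong, P. Tabuada and A. D. Ames, "Secure safety filter design for sampled-data nonlinear systems under sensor spoofing attacks," arXiv:2505.06842.

[10] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proceedings of the IEEE*, vol. 105, 2017.

[11] D. P. Stanford and J. M. Urbano, "Some convergence properties of matrix sets," *SIAM Journal on Matrix Analysis and Applications*, vol. 15, 1994.

[12] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM Journal on Control and Optimization*, vol. 55, 2017.

[13] J. Černý, "Poznámka k homogénnym experimentom s konečnými automatmi," *Matematicko-fyzikálny časopis*, vol. 14, 1964.

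[14] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM Journal on Control and Optimization*, vol. 58, 2020.

[15] D. Ruiz-Balet and E. Zuazua, "Neural ODE control for classification, approximation, and transport," *SIAM Review*, vol. 65, 2023.

[16] I. Ya. Gol'dsheid and G. A. Margulis, "Lyapunov indices of a product of random matrices," *Russian Mathematical Surveys*, vol. 44, 1989.
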